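# The Price of Fast Estimation from Partially Sampled Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertl's unbiased estimator for partially sampled traces evaluates the quantity of interest once per distinct sampling rate, which can take quadratic time. We determine the worst-case factor by which the second moment must grow when an unbiased estimator gets less time and the quantity is a black box.

Suppose all rates are at most $1/2$ and the evaluations may read, in expectation, $\kappa\ge1.26$ times the budgeted number of spans. The best factor over all samplers and estimators is then exactly $1/\big(\kappa(\kappa-1)\ln^2\frac{\kappa}{\kappa-1}\big)$. At the cost of power-of-two rates this is $1.041$. Independent rounding to powers of two has factor $2$ for monotonic quantities and no finite factor in general.

With $k$ evaluations per trace and no rounding, the best factor is $1+(4+o(1))/k$ from the spans alone, and $1+(9/4+o(1))/k^2$ if the shared random number is known. For monotonic quantities, knowing this number reduces the evaluations needed for factor $1+\varepsilon$ from $\Omega(\varepsilon^{-1/3})$ to $O(\log^3(1/\varepsilon))$.

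## 1 Introduction

A distributed trace records the operations, or spans, caused by one request. In partial trace sampling [1], each span has its own rate and is kept if that rate exceeds a random number $R$ shared by the trace. Ertl showed that any quantity $q$ can be estimated without bias from the resulting fragments. His algorithm repeatedly removes the spans of lowest rate and evaluates $q$ on the remainder.

If evaluations take linear time, this algorithm may take quadratic time. Ertl remarks that the only general remedy is to limit the number of distinct rates, and recommends rounding them randomly to powers of $1/2$. The loss of accuracy is not analyzed there. We ask how much accuracy any fast method has to give up.

### 1.1 Overview

The *factor* of an unbiased method is the worst-case ratio of its second moment to that of Ertl's estimator at the unrounded rates. The table lists our results on the smallest achievable factor when $q$ is accessed only through evaluations. The first three lower bounds already hold for quantities that are bounded in the sense of [1].

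| Cost | Setting | Quantities | Best factor |
|---|---|---|---|
| work $\kappa$ | any sampler, rates $\le1/2$ | all | exactly $C(\kappa)$, see (3) |
| $k$ evaluations | any sampler; attained by the standard one with $R$ known | all | $1+(9/4+o(1))/k^2$ |
| $k$ evaluations | standard sampler, $R$ unknown | all | $1+(4+o(1))/k$ |
| $k$ evaluations | standard sampler, $R$ unknown | monotonic | at least $1+\Omega(k^{-3})$ |
| $k$ evaluations | standard sampler, $R$ known | monotonic | between $1+2^{-O(k)}$ and $1+2^{-\Omega(k^{1/3})}$ |

### 1.2 Coordinated Sampling

Cohen and Kaplan [2] introduced the worst-case comparison of second moments for samples that share a random number. For monotonic quantities, Ertl's estimator has the form of Cohen's L\* estimator [3]. Its variants in [4] improve the worst case by anticipating further growth of the quantity, an idea we also use. These works do not charge for evaluations.

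### 1.3 Randomized Truncation

Ertl's estimator is also a randomly truncated telescoping sum [5, 6]. For a given sequence of levels with known error moments, optimal truncation laws are known [6, 7]. Geometric levels are nearly optimal for multilevel Monte Carlo under power-law error models [8].

The closest work is that of Beatson and Adams [9]. They show that the usual weights are optimal within a linear family when the increments are uncorrelated. They assume that computation is reused between levels, and select subsets of levels heuristically. Our main hard instance also has independent increments. However, we charge for every evaluation and obtain matching bounds over all samplers and all adaptive, nonlinear estimators. We know of no earlier bounds of this kind.

### 1.4 Numerical Integration

Computing Ertl's estimate amounts to integrating a step function. Novak [10] showed that the optimal randomized error for monotone integrands has order $k^{-3/2}$. This suggests an excess variance of order $k^{-3}$, which we show to be avoidable once $R$ is known.

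Our proofs borrow several tools: randomly shifted geometric grids [11], optimal designs for Brownian motion [12], the treatment of adaptive Gaussian observations [13], noise shaping [14], and an argument of Schramm and Steif [15] about algorithms that read few bits.

## 2 Methodology

A trace is a finite set $X$ of spans with desired rates $r:X\to(0,1]$. A quantity $q$ assigns a real number to each subset of $X$, with $q(\emptyset)=0$. As in [1], it is *bounded* if every $q(Y)$ lies between $0$ and $2q(X)$. It is *monotonic* if $q(Y_1)$ lies between $0$ and $q(Y_2)$ whenever $Y_1\subseteq Y_2$.

The *standard sampler* draws $R$ uniformly from $(0,1)$ and keeps $Y=\{s:R<r(s)\}$. The reciprocal $W=1/R$ has density $w^{-2}$ on $(1,\infty)$. For $w>0$ put
$$f(w)=q(\{s:r(s)>1/w\}),\qquad e(w)=q(X)-f(w).$$
If $w\le W$, one evaluation on a subset of $Y$ gives $f(w)$.

By a *step function* we mean a finite sum $F=\sum_jc_j\mathbf 1_{(w_j,\infty)}$ with all $w_j\ge1$. Define
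$$TF(w)=\int_0^w(F(w)-F(v))\,dv=\sum_{w_j<w}c_jw_j .$$
Since $w_iw_j\Pr(W>\max(w_i,w_j))=\min(w_i,w_j)$, step functions satisfy
$$\mathbb E\,TF(W)=F(\infty),\qquad \mathbb E[TF(W)\,TG(W)]=\int_0^\infty(F(\infty)-F)(G(\infty)-G).\tag{1}$$
Ertl's estimate is $Tf(W)$. Its mean is $q(X)$ and its second moment is
$$M=\int_0^\infty e(w)^2\,dw.\tag{2}$$

### 2.1 Estimation Problem

A *scheme* consists of a sampler and an estimator. The sampler chooses a random $Y\subseteq X$ with $\mathbb E|Y|\le\sum_sr(s)$. It has no access to $q$, as queries are posed later. The estimator evaluates $q$ on subsets of $Y$, possibly adaptively and at random, and returns $Q$ with $\mathbb EQ=q(X)$.

On a class of inputs, a scheme has *factor* $C$ if always $\mathbb EQ^2\le CM$. It has *work* $\kappa$ if the expected total size of the evaluated sets is always at most $\kappa\sum_sr(s)$. Work corresponds to the linear evaluation time assumed in [1].

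For lower bounds over all schemes, the sampler may see the whole trace, and the estimator may know $X$, $r$ and the sampler's random choices. For the standard sampler we distinguish two settings. With *$R$ unknown*, as in [1], the estimator receives only $Y$ and its rates, and returns $0$ if $Y=\emptyset$. With *$R$ known*, it also receives $R$.

### 2.2 Independent Rounding

Suppose each span independently rounds its rate to one of the two neighboring powers of $\alpha$, preserving the mean. Ertl's algorithm then has work $1/(1-\alpha)$.

For monotonic quantities the factor is exactly $1/\alpha$. The rounded rates are at least $\alpha r$, and raising rates only decreases $|e|$, so (2) gives the upper bound. For tightness, take many spans with a common rate just below $\alpha^i$, and let $q$ indicate that all are present. With probability close to one, some span is rounded down.

For bounded quantities there is no finite factor. Take a root of rate $\alpha$ and two spans of rate $(\alpha^i+\alpha^{i+1})/2$, with $i\ge1$. Let $q$ be $0$ on sets containing exactly one of the two, and $1$ on all other nonempty sets. Then $M=1/\alpha$. With probability $1/2$ the two spans are rounded differently, and the second moment exceeds $\alpha^{-i-1}-\alpha^{-i}$.

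### 2.3 Shared Rounding

Both examples exploit that rounding separates spans of equal rate. A shared random grid avoids this. Let
$$\varphi(x)=\frac{x\ln^2x}{1-x},\qquad 0<x<1,$$
which is largest at $\alpha_*\approx0.2032$. Given $\kappa>0$, put $\alpha=\max(\alpha_*,1-1/\kappa)$. All spans of a trace share a second uniform number $U$, independent of $R$. Each span rounds its rate down to the grid $\{\alpha^{i+U}:i\in\mathbb Z\}$ and multiplies the result by $\kappa\ln(1/\alpha)$. Sampling and estimation then proceed as in [1].

For desired rates at most $1/2$, this scheme has work $\kappa$ and factor
$$C(\kappa)=\frac1{\kappa\varphi(\alpha)}=\begin{cases}1.544\ldots/\kappa&\text{if }\kappa\le\frac1{1-\alpha_*}\approx1.255,\\[4pt] \dfrac1{\kappa(\kappa-1)\ln^2\frac\kappa{\kappa-1}}&\text{otherwise.}\end{cases}\tag{3}$$
For example, $C(2)\approx1.041$ and $C(4)\approx1.007$.

Theorem 3 in the appendix shows that no scheme does better, for any $\kappa$. In the hard instance, $q$ follows a Brownian motion along a long call chain. Whatever is evaluated, the values in between remain Brownian bridges, and this limits the information gained per unit of work.

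### 2.4 Estimation Without Rounding

Fast estimation is also possible on data already collected at arbitrary rates. Stratified integration of $Tf(W)$ with $k$ evaluations has factor $1+4/k+O(k^{-2})$. If $R$ is unknown, $1+4/k$ is a lower bound (Theorem 4). The reason is that a fragment might be a complete trace, which forces the mean of $Q$ given $Y$ to equal Ertl's estimate.

Knowing $R$ removes this constraint. We can then damp the mean response of the estimator at just those frequencies where the integration error is large. This gives factor
$$1+\frac{9/4+o(1)}{k^2},$$
and no change of the sampler improves the constant $9/4$ (Theorem 5).

### 2.5 Monotonic Quantities

Let $\beta\ge0$ be a step function with $\beta(\infty)=0$ whose value at $w$ depends only on $f$ up to $w$. By (1), $T(f+\beta)(W)$ is unbiased with second moment $\int(e-\beta)^2$. Thus $\beta$ is a bet that $f$ will keep growing.

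A monotonic $f$ is hard to integrate only if it grows on many separate intervals, and in that case such bets win. We start with tiny stakes and double them as growth recurs, so that the winnings pay for the integration error. With $R$ known, $O(\log^3(1/\varepsilon))$ evaluations then give factor $1+\varepsilon$, and $\Omega(\log(1/\varepsilon))$ are necessary (Theorem 6). With $R$ unknown, $\Omega(\varepsilon^{-1/3})$ are necessary (Theorem 4).

### 2.6 Practical Considerations

Shared rounding needs no additional span context if $U$ and $R$ are independent hashes of the trace identifier. It does give up the integer-valued estimates of [1]. The estimators of Theorems 5 and 6 are not tuned for small $k$, and we do not guarantee that they are nonnegative.

The results also apply to variances. A variance ratio $C\ge1$ implies factor $C$, so all lower bounds carry over. Conversely, if all rates are at most $p<1$, then $M\ge q(X)^2/p$. Factor $C$ then implies a variance ratio of at most $1+(C-1)/(1-p)$.

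## 3 Conclusion

For black-box quantities and rates up to $1/2$, geometric rates together with Ertl's estimator are exactly optimal, provided that the grid is shifted randomly per trace. Without rounding, the price of speed depends sharply on whether the shared random number is retained. For monotonic quantities, the gap between $\log(1/\varepsilon)$ and $\log^3(1/\varepsilon)$ evaluations remains open.

## Proofs

**Lemma 1.** *The function $\varphi$ is concave and has a unique maximizer $\alpha_*$. For $x\ge\alpha_*$ we have $\ln(1/x)\le2(1-x)$.*

*Proof.* Let $c(x)=\ln(1/x)/(1-x)$. This is the average of $1/v$ over $[x,1]$, so it decreases from $\infty$ to $1$. Differentiation gives $\varphi'=c(c-2)$, which is therefore decreasing and vanishes exactly where $c=2$. ∎

For integers $j_1>\dots>j_l>j_{l+1}=1$, write
$$J=\sum_{i=1}^lj_i\,\varphi(j_{i+1}/j_i).$$

**Lemma 2.** *Suppose that on bounded quantities with rates at most $1/2$, a scheme has factor $C$ and work $\kappa$, and makes at most $k\le\infty$ evaluations. Let $a,b\ge0$ satisfy $J\le a\sum_{i\le l}j_i+bj_1$ for all sequences with $1\le l\le k$. Then $C\ge1/(a\kappa+b)$.*

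*Proof.* Fix $n\ge2$ and let $H_n$ be the harmonic number. All $o(\cdot)$ terms refer to $m\to\infty$.

*The instance.* The trace has a root of rate $1/2$ and $n$ blocks. Block $j$ has $m$ spans of rate $1/(mj)$. Thus $\sum_sr(s)\le H_n+1$. The *level* of a set is the largest $j\ge0$ such that it contains blocks $1,\dots,j$.

Let $B$ be a Brownian motion, $G_0=0$, and $G_j=B(1)-B(1/j)$ for $1\le j\le n$. Put $K=m^{1/4}$, and let $q=K+G_j$ on nonempty sets of level $j$. On the event $\mathcal G=\{\max_j|G_j|\le K/3\}$ this quantity is bounded. Gaussian tails give $\Pr(\mathcal G^c)=o(1/m)$. By (2),
$$\mathbb EM\le2\,\mathbb E(K+G_n)^2+m\sum_{j=0}^{n-1}\mathbb E(G_n-G_j)^2=m(H_{n-1}+o(1)).$$
Hence
$$\mathbb E[Q^2\mathbf 1_{\mathcal G}]\le Cm(H_n+o(1)).\tag{4}$$

Let $Z=\int_{1/n}^1z^{-1}\,dB(z)$, which has variance $n-1$. The symmetry $B\mapsto-B$ gives $\mathbb E[Z\mathbf 1_{\mathcal G}]=0$. By unbiasedness on $\mathcal G$,
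$$\mathbb E[QZ\mathbf 1_{\mathcal G}]=\mathbb E[G_nZ\mathbf 1_{\mathcal G}]=\ln n+o(1).\tag{5}$$

*What the estimator learns.* Run the scheme outside $\mathcal G$ as well, with $Q=0$ if it returns nothing. Let $\mathcal F$ be generated by its random choices and the answers it receives. Let $S=\{j_1>\dots>j_l\}$ be the set of evaluated levels above $1$, with $J=0$ if $S$ is empty.

For a fixed set $S$, the values $(G_j)_{j\in S}$ are equivalent to the increments of $B$ over the intervals $[1/j_i,1/j_{i+1}]$. The projection of $Z$ on these increments has variance
$$\sum_i\frac{\ln^2(j_i/j_{i+1})}{1/j_{i+1}-1/j_i}=J,$$
and the residual is independent of them. Given the scheme's random choices, the event that exactly $S$ is evaluated depends only on $(G_j)_{j\in S}$. Therefore $\operatorname{Var}(Z\mid\mathcal F)=n-1-J$ also holds for the adaptively chosen set. So $\hat Z=\mathbb E[Z\mid\mathcal F]$ satisfies $\mathbb E\hat Z^2=\mathbb EJ$.

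The sample has at least $mj_1$ spans, and the evaluated sets have total size at least $m\sum_{i\le l}j_i$. Using the hypothesis on $\mathcal G$ and $J\le n$ outside it,
$$\mathbb E\hat Z^2\le\frac{(a\kappa+b)(H_n+1)+o(1)}m.\tag{6}$$

*Combining the bounds.* Let $p=\Pr(\mathcal G\mid\mathcal F)$. The conditional covariance of $Z$ and $\mathbf 1_{\mathcal G}$ is at most $\sqrt{np(1-p)}$ in absolute value. Since $Q$ is $\mathcal F$-measurable, Cauchy–Schwarz gives
$$\begin{aligned}\mathbb E[QZ\mathbf 1_{\mathcal G}]&\le\mathbb E[Q\hat Z\mathbf 1_{\mathcal G}]+\mathbb E\Big[|Q|\sqrt{np(1-p)}\Big]\\&\le\sqrt{\mathbb E[Q^2\mathbf 1_{\mathcal G}]}\,\Big(\sqrt{\mathbb E\hat Z^2}+\sqrt{n\Pr(\mathcal G^c)}\Big).\end{aligned}$$
Insert (4)–(6) and let $m\to\infty$. This yields $\ln^2n\le C(a\kappa+b)H_n(H_n+1)$. Now let $n\to\infty$. ∎

**Theorem 3.** *Let $\kappa>0$ and let all desired rates be at most $1/2$. Shared rounding has work $\kappa$ and satisfies $\mathbb EQ^2=C(\kappa)M$ for every quantity. No scheme with work $\kappa$ has a smaller factor, even on bounded quantities.*

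*Proof.* Let $t=\ln(1/\alpha)$ and note that $\kappa(1-\alpha)\le1$. The rounded rate is $\rho(s)=\kappa t\,r(s)\alpha^{V_s}$, where each $V_s$ is uniform on $[0,1)$. Lemma 1 gives $\rho\le2r\le1$. Integration gives
$$\mathbb E\rho(s)=\kappa(1-\alpha)r(s)\le r(s),\qquad \mathbb E\frac1{\rho(s)}=\frac{1-\alpha}{\kappa\alpha t^2r(s)}=\frac{C(\kappa)}{r(s)}.$$

Ertl's algorithm evaluates $\{s:\rho(s)\ge v\}$ once for each occurring rate $v>R$. Given $U$, span $s$ is thus read at most $\sum_{i\ge0}\alpha^i\rho(s)$ times in expectation. The mean of this sum is $\kappa r(s)$.

Given $U$, the estimate is unbiased. Order the spans $s_1,s_2,\dots$ by nonincreasing $r$. Then $\rho$ is nonincreasing too. By (2), the second moment given $U$ is
$$\sum_{i=0}^{|X|-1}\big(q(X)-q(\{s_1,\dots,s_i\})\big)^2\Big(\frac1{\rho(s_{i+1})}-\frac1{\rho(s_i)}\Big),$$
where $1/\rho(s_0):=0$. This expression is linear in $1/\rho$ and equals $M$ for $\rho=r$. Its mean is therefore $C(\kappa)M$.

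For the lower bound, write the tangent of $\varphi$ at $\alpha$ as $a+b(1-x)$. By Lemma 1 it lies above $\varphi$, so $a\ge0$, and also $b=-\varphi'(\alpha)\ge0$. Hence
$$J\le a\sum_{i\le l}j_i+b\sum_{i\le l}(j_i-j_{i+1})\le a\sum_{i\le l}j_i+bj_1.$$
Either $b=0$ or $\kappa(1-\alpha)=1$, and in both cases $a\kappa+b=\kappa\varphi(\alpha)$. Apply Lemma 2. ∎

**Theorem 4.** *Consider the standard sampler with $R$ unknown and at most $k\ge2$ evaluations. Some estimator has factor $1+4/k+O(k^{-2})$ on all quantities. Every estimator has factor at least $1+4/k$ on bounded quantities, and at least $1+k/(8(2k+1)^4)$ on monotonic quantities.*

*Proof. Upper bound.* For $Y\ne\emptyset$ let $V=1/\min_{s\in Y}r(s)<W$. Put $m=k-1$, draw $U_j$ independently and uniformly from $((j-1)/m,j/m]$, and return
$$Q=\frac{2V}m\sum_{j=1}^mU_j\big(q(Y)-f(VU_j^2)\big)=\frac{2V}m\sum_jU_j\,e(VU_j^2)-\frac{2V}m\,e(W)\sum_jU_j .$$
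Given $W$, the mean is $\int_0^V(q(Y)-f)=Tf(W)$. The two terms on the right have conditional variances at most
$$\frac2m\int_0^W\sqrt{Wv}\,e(v)^2\,dv\qquad\text{and}\qquad\frac{W^2e(W)^2}{3m^3}.$$
Their means are at most $4M/m$ and $M/(3m^3)$. By the triangle inequality, the factor is at most $1+\big(2/\sqrt m+1/\sqrt{3m^3}\big)^2$.

*Two observations.* Take spans $s_1,\dots,s_n$ with reciprocal rates $w_1<\dots<w_n$, and let $P_i=\{s_1,\dots,s_i\}$. For nonempty $Y$ let $q(Y)=g_i$, where $i\ge0$ is largest with $P_i\subseteq Y$. Each $P_i$ is itself a trace, and the quantities below stay in their class when restricted to it. The nonempty samples of $P_i$ are $P_1,\dots,P_i$, each with positive probability. By induction on $i$, unbiasedness forces the mean output on $P_i$ to equal Ertl's estimate
$$w_ig_i-\sum_{1\le j<i}(w_{j+1}-w_j)g_j.$$
Consequently $\mathbb EQ^2=M+\mathbb E\operatorname{Var}(Q\mid Y)$.

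Next, suppose an algorithm reads at most $k$ of the independent uniform signs $\xi_j$, and its output $Q$ has mean $c-\sum a_j\xi_j$ given all signs. Let $Z'$ be the sum of the signs it reads. Then $\mathbb EZ'^2\le k$ by orthogonality of martingale increments. Unread signs have mean zero given the run, so
$$\sum a_j=\mathbb E\Big[(c-Q)\sum\xi_j\Big]=\mathbb E[(c-Q)Z'].$$
Cauchy–Schwarz gives
$$\mathbb E\operatorname{Var}(Q\mid\xi)\ge\frac1k\Big(\sum a_j\Big)^2-\sum a_j^2.\tag{7}$$

*Bounded quantities.* Take $w_j=j$, $g_0=3$ and $g_j=3+\xi_j/\sqrt j$. All values lie in $[2,4]$, and $\mathbb EM=\ln n+O(1)$. For $i<n$, the sample is $P_i$ with probability $1/(i(i+1))$. On this sample, condition on $\xi_i$ and apply (7) with $a_j=j^{-1/2}$ for $j<i$. The resulting bound is at least $(4i-O(\sqrt i))/k-H_i$. Summing over $i$ gives an expected excess of at least $(4/k)\ln n-O(1)$. Let $n\to\infty$.

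*Monotonic quantities.* Take $n=2k+1$ and $w_j=1+j/n$. Put $g_0=0$, $g_n=1$, and $g_j=(j+\xi_j/2)/n$ otherwise. Then $M\le2$, and $Y=X$ with probability $1/2$. On that sample, (7) applies with $2k$ coefficients equal to $1/(2n^2)$ and gives $k/(2n^4)$. ∎

**Theorem 5.** *For the standard sampler with $R$ known and large $k$, some estimator with at most $k$ evaluations has factor $1+9/(4k^2)+O(k^{-9/4})$ on all quantities. Every scheme with at most $k$ evaluations has factor at least $1+(9/4-o(1))/k^2$, even on bounded quantities.*

*Proof. Lower bound.* With $t=\ln(1/x)$ we have
$$1-x-\varphi(x)=(1-x)\Big(1-\frac{(t/2)^2}{\sinh^2(t/2)}\Big).$$
Therefore $\chi(u)=(1-u^3-\varphi(u^3))/(1-u)^3$ extends to a continuous positive function on $[0,1]$, with $\chi(0)=1$ and $\chi(1)=9/4$. Given a sequence with $l\le k$, put $y_i=(j_i/j_1)^{1/3}$ and $y_{l+2}=0$. Telescoping gives
$$1-J/j_1=\sum_{i=1}^{l+1}\chi(y_{i+1}/y_i)\,(y_i-y_{i+1})^3.$$

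We claim that this sum is at least $(9/4-o(1))/k^2$, uniformly over the sequences. We may assume it is at most $3/k^2$, so every step $y_i-y_{i+1}$ is $O(k^{-2/3})$. The steps with $y_i\ge k^{-1/3}$ then have $y_{i+1}/y_i=1-O(k^{-1/3})$. There are at most $k+1$ of them, and their total length is at least $1-k^{-1/3}$. Convexity of the cube proves the claim. Apply Lemma 2 with $\kappa=k$ and $a=0$.

*Linear rules.* For real signed measures on $(0,\infty)$, let
$$\|\mu\|=\int x^{-1/2}\,d|\mu|,\qquad\hat\mu(\xi)=\int x^{-1/2+i\xi}\,d\mu.$$
The measures of finite norm form a commutative Banach algebra under multiplicative convolution, with unit $\delta_1$. The transform is multiplicative and $|\hat\mu|\le\|\mu\|$. The formula $\int g\,d\mu^*=\int g(1/x)x^{-1}d\mu$ defines an isometric involution that conjugates the transform.

Let $\mu=\sum_{i\le k}a_i\delta_{x_i}$ have total mass zero, with all $x_i\in(0,1]$. Define $Q_\mu=W\sum_ia_if(Wx_i)$. For large $z$ we have $\int_0^zf(wx)\,dw/w=\text{const}+q(X)\ln(zx)$, so
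$$\mathbb EQ_\mu=q(X)\int\ln x\,d\mu.$$
Let $\tilde e(\xi)=\int_0^\infty e(w)w^{-1/2-i\xi}dw$. Plancherel's theorem gives $M=\frac1{2\pi}\int|\tilde e|^2$ and
$$\mathbb EQ_\mu^2=\int_0^\infty\Big(\sum_ia_ie(wx_i)\Big)^2dw=\frac1{2\pi}\int|\hat\mu|^2|\tilde e|^2.$$
Now let $\mu$ be random, of bounded norm and independent of $W$. If $\theta=\mathbb E\int\ln x\,d\mu$ is nonzero, then $Q_\mu/\theta$ is unbiased with factor at most
$$\theta^{-2}\sup_\xi\mathbb E|\hat\mu(\xi)|^2.\tag{8}$$

Ertl's estimator corresponds to $\mu_0=\delta_1-\mathrm{Leb}_{(0,1]}$. This measure has mass zero, $\int\ln x\,d\mu_0=1$, and $|\hat\mu_0(\xi)|=|1-1/(\frac12+i\xi)|=1$.

*Discretization.* Put $m=\lfloor k^{3/4}\rfloor$ and $b=\lfloor k/m\rfloor-2$. Let $x_j=(j/m)^3$, $I_j=(x_{j-1},x_j]$ and $h_j=|I_j|/b$. Take independent uniform $U_1,\dots,U_m\in(0,1)$. For $j\ge2$, let $\nu_j$ be the distributional derivative of the sawtooth
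$$x\mapsto h_j\big(\{x/h_j-U_j\}-\tfrac12\big)\mathbf 1_{I_j}(x),$$
where braces denote the fractional part. Thus $\nu_j$ consists of Lebesgue measure on $I_j$, $b$ interior atoms of mass $-h_j$, and two endpoint atoms of size at most $h_j/2$. Also let
$$\nu_1=\mathrm{Leb}_{I_1}-2x_1U_1\,\delta_{x_1U_1^2}+(2U_1-1)x_1\,\delta_{x_1}.$$
Each $\nu_j$ has mass zero and mean zero, and $\|\nu_j\|^2=O(j/m^3)$ uniformly. The measure $\mu_0+\sum_j\nu_j$ consists of at most $m(b+1)$ atoms, counting the point $1$.

Let $A=\sum_j\mathbb E[\nu_j*\nu_j^*]$. Then $A=A^*$, $\|A\|=O(1/m)$ and $\hat A=\sum_j\mathbb E|\hat\nu_j|^2$.

The Cauchy distribution $d\omega=d\xi/(2\pi(\frac14+\xi^2))$ satisfies $\int x^{i\xi}d\omega=\min(x,1/x)^{1/2}$. For $\nu$ supported in $(0,1]$, it follows that $\int\hat\nu\,d\omega$ is the mass of $\nu$, and that
$$\int|\hat\nu|^2d\omega=\iint\frac{d\nu(x)\,d\nu(x')}{\max(x,x')}=\int_0^\infty\frac{\nu((0,z])^2}{z^2}\,dz.$$
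The sawtooth has second moment $h_j^2/12$ at every point of $I_j$. Hence
$$D:=\int\hat A\,d\omega=O(m^{-3})+\frac1{12b^2m^3}\sum_{j=2}^m\Big(3+\frac1{j(j-1)}\Big)^3=\frac9{4k^2}+O(k^{-9/4}).$$

*Noise shaping.* For large $k$ the series $\Gamma=\sum_{n\ge1}A^n/n$ converges in the algebra, and $\hat\Gamma=-\ln(1-\hat A)$. Let $\Gamma_+$ be its restriction to $(0,1)$ plus half its atom at $1$. Since $\Gamma=\Gamma^*$, we have $\Gamma=\Gamma_++\Gamma_+^*$.

The measure $P=\exp(-\Gamma_+)$ is supported in $(0,1]$ and satisfies
$$|\hat P|^2=1-\hat A,\qquad\|P-\delta_1\|=O(1/m).$$
Mass is multiplicative on measures supported in $(0,1]$, so the mass $\theta$ of $P$ satisfies
$$\theta^{-2}=\exp\int\hat\Gamma\,d\omega\le\exp\frac D{1-\|A\|}.$$

The measure $\zeta=\mu_0*(P-\delta_1)$ has mass zero and norm $O(1/m)$. Draw $x$ from the distribution $x^{-1/2}d|\zeta|/\|\zeta\|$ and form $\pm\|\zeta\|\sqrt x\,(\delta_x-\delta_1)$, using the sign of $\zeta$ at $x$. This random measure has mean $\zeta$, mass zero and norm at most $2\|\zeta\|$. Let $\bar\zeta$ be the average of $m$ copies, independent of each other and of the $\nu_j$. Set
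$$\mu=\mu_0+\sum_j\nu_j+\bar\zeta.$$
This measure has mass zero and at most $m(b+2)\le k$ atoms. Its mean is $\mu_0*P$, so $\mathbb E\int\ln x\,d\mu=\theta$. By independence,
$$\mathbb E|\hat\mu|^2\le(1-\hat A)+\hat A+4\|\zeta\|^2/m=1+O(k^{-9/4}).$$
Now (8) gives the claim. ∎

**Theorem 6.** *Consider the standard sampler with $R$ known and monotonic quantities. For every integer $L\ge1$, some estimator with $O(L^3)$ evaluations has factor $1+12\cdot2^{-L}$. Every estimator with at most $k$ evaluations has factor at least $1+2^{-2k-7}$.*

*Proof.* Put
$$\varepsilon=2^{-L},\qquad N=6(L+1)^2,\qquad\eta=\frac1{10(L+1)^2}.$$
We may assume that $f$ is nondecreasing. If $q(Y)\neq0$, it reveals the sign of $q$. If $q(Y)=0$, the estimate below is zero for either sign.

For a step function $F$ and a fresh uniform $U$, let $\tilde TF(w)=2wU(F(w)-F(wU^2))$. Its mean is $TF(w)$. The triangle inequality in $L^2(dw)$ gives
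$$\int_0^\infty\mathbb E(\tilde TF(w))^2\,\frac{dw}{w^2}\le4\,\mathbb E(1+U)^2\int_0^\infty(F(\infty)-F)^2\le10\int_0^\infty(F(\infty)-F)^2.\tag{9}$$

An *octave* is an interval $O=(\ell,2\ell]$ with $\ell\in\{1,2,4,\dots\}$. Repeated bisection gives its *cells*, which have length $2^{-d}\ell$ at depth $d\ge0$. The *score* of a cell $I=(a,t]$ is
$$\sigma(I)=|I|\,(f(t)-f(a))^2.$$
Scores drop by at least half from a cell to its children. Let $\lambda_O$ be the $N$th largest score among the cells of $O$. Since $\sigma(O)\le\ell e(\ell)^2\le2\int_{\ell/2}^\ell e^2$, we have $\sum_O\sigma(O)\le2M$.

*Integration.* With $V=\varepsilon W$, write
$$Tf(W)=Tf(V)+V(f(W)-f(V))+\int_V^W(f(W)-f(v))\,dv.$$
Estimate the first term by $\tilde Tf(V)$. By (9) and a change of variables, this adds at most $10\varepsilon M$ to the second moment. The second term is computed exactly, and $f=0$ on $(0,1]$.

At most $L+1$ octaves meet $(V,W]$. In each, start from the whole octave and bisect a leaf of highest score $N$ times, computing scores from $f(\min(\cdot,W))$. These scores are at most the true ones, and the bisected scores are nonincreasing. So every final leaf has a computed score of at most $\lambda_O$.

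Integrate over the intersection of each leaf with $(V,W]$ using one independent uniform point. By monotonicity, a leaf $I$ contributes variance at most $|I|\lambda_O/4$, so the octave contributes at most $\ell\lambda_O/4$. The octave is used only if $W>\ell$, which has probability $1/\ell$.

With $O(LN)$ evaluations we have thus obtained $\hat Q$ such that
$$\mathbb E[\hat Q\mid W]=Tf(W),\qquad\mathbb E\hat Q^2\le(1+10\varepsilon)M+\sum_O\lambda_O/4.\tag{10}$$

*The bets.* Let $\lambda\in\{2^i:i\in\mathbb Z\}$, and call a cell *$\lambda$-heavy* if its score is at least $\lambda$. A $\lambda$-heavy cell $I=(a,t]$ of $O$ with depth at most $L$ is *$\lambda$-active* if

1. $\lambda\ge\varepsilon\ell\,(f(t)-f(\ell))^2$, and
2. fewer than $N$ $\lambda$-heavy cells of $O$, of any depth, lie entirely to the left of $I$.

For fixed $O$, $\lambda$ and depth $d$, the active cells $I_1,\dots,I_p$ are the first $p$ heavy cells of that depth from the left. Let $\gamma_i=\min(2^{i-L},1)/4$. Define $\beta_{O,\lambda,d}$ to equal $\gamma_i\sqrt{\lambda/|I_i|}$ on the depth-$d$ cell of $O$ immediately to the right of $I_i$, if there is one, and zero elsewhere. Finally let
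$$\beta=\eta\sum_{O,\lambda,d}\beta_{O,\lambda,d}.$$
Only finitely many terms are nonzero, so $\beta$ is a step function with $\beta(\infty)=0$.

At a point $w$, each depth has at most one relevant cell $I$. Heaviness and condition 1 leave at most $L+1$ values of $\lambda$ for it. So at most $(L+1)^2$ terms are nonzero at $w$, and
$$10\beta^2\le\eta\sum\beta_{O,\lambda,d}^2.\tag{11}$$

The cells to the left of $I$ form at most $L$ binary trees. Repeatedly bisecting a leaf of highest score finds the $N$ highest-scoring cells among them with $O(N)$ evaluations. For every $\lambda$, this list decides condition 2 and, if that holds, gives the index $i$ of $I$. Thus $\beta(w)$ can be computed with $O(LN)$ evaluations of $f$ at points up to $w$.

The estimator is $Q=\hat Q+\tilde T\beta(W)$, with independent randomness in the two terms given $W$. It makes $O(L^3)$ evaluations. By (1), (9) and (10), it is unbiased and
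$$\mathbb EQ^2\le(1+10\varepsilon)M+\sum_O\Big(\frac{\lambda_O}4-\int_O(2e\beta-10\beta^2)\Big).\tag{12}$$

*The winnings.* Fix $O,\lambda,d$ with $p\ge1$. The cells $I_{i+2},\dots,I_p$ lie to the right of the $i$th bet. On the support of that bet we therefore have $e\ge(p-i-1)_+\sqrt{\lambda/|I_i|}$. Moreover $\gamma_i^2\le\gamma_{i-2}$ for $i\ge3$, and $\gamma_1^2+\gamma_2^2\le2\varepsilon^2$. Hence
$$\begin{aligned}\frac1\lambda\int(2e\beta_{O,\lambda,d}-\beta_{O,\lambda,d}^2)&\ge\sum_{i=1}^p\big(2\gamma_i(p-i-1)_+-\gamma_i^2\big)\\&\ge\sum_{i=1}^{p-2}\gamma_i\big(2(p-i-1)-1\big)-2\varepsilon^2\\&\ge\tfrac14(p-L-1)_+^2-2\varepsilon^2.\end{aligned}$$
The last step keeps only the terms with $i\ge L$. Active cells exist only for $\lambda\le\sigma(O)$, and these values of $\lambda$ sum to at most $2\sigma(O)$. Writing $p_{\lambda,d}$ for the number of active cells, (11) gives
$$\int_O(2e\beta-10\beta^2)\ge\frac\eta4\sum_{\lambda,d}\lambda\,(p_{\lambda,d}-L-1)_+^2-\frac\varepsilon2\sigma(O).\tag{13}$$

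We claim that the term of $O$ in (12) is at most $\varepsilon\sigma(O)$. If $\lambda_O\le2\varepsilon\sigma(O)$, this follows directly from (13).

Otherwise choose a power of two $\lambda\in(\lambda_O/2,\lambda_O]$. Then $\lambda>\varepsilon\sigma(O)$, so condition 1 always holds and all $\lambda$-heavy cells have depth below $L$. There are at least $N$ of them, and the first $N$ in order of right endpoint satisfy condition 2. Some depth therefore has $p_{\lambda,d}\ge6(L+1)$. Its contribution to (13) is at least $5\lambda/8\ge\lambda_O/4$, which proves the claim.

Summing over the octaves gives $\mathbb EQ^2\le(1+12\varepsilon)M$.

*Lower bound.* Let $n=2^{k+1}$ and take spans $s_1,\dots,s_n$ with reciprocal rates $w_j=1+j/n$. Let $q_j$ indicate the presence of $s_j$, so that $M=w_j\le2$.

An estimator with finite factor $C$ returns zero almost surely for the zero quantity. It therefore also returns zero for $q_j$ when $W\le w_j$. Unbiasedness now gives
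$$\mathbb E\big(Q-w_j\mathbf 1_{W>w_j}\big)^2=\mathbb EQ^2-w_j\le2(C-1).$$
Fix $W>2$ and the estimator's random choices. All answers are bits, so $Q$ takes at most $2^k=n/2$ values as $j$ varies. Thus $|Q-w_j|\ge1/(2n)$ for at least half of the indices. Since $\Pr(W>2)=1/2$, averaging over $j$ gives $2(C-1)\ge1/(16n^2)$. ∎
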